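# The Price of Retrofitting Flexible Length Masked Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Flexible masked diffusion models (FlexMDMs) generate by inserting and unmasking tokens. At scale, they are obtained by fine-tuning a masked diffusion model (MDM). An exact MDM already determines the data distribution, so the FlexMDM could instead be computed by calling the frozen MDM. We determine what this costs. For length $n$ and a large vocabulary, the worst-case answer is $e^{n(h^\star\pm\epsilon)}$ calls per evaluation, where $h^\star$ is an explicit **alignment entropy** of the two schedules. For linear schedules this is about $1.5^n$. The cost stays exponential given exact denoisers for *all* coordinatewise corruptions at once, including masked, uniform and Gaussian noise. With subexponentially many such calls, the worst-case loss is essentially that of a model that ignores the data, even on binary strings. Restoring $D=o(n)$ deleted tokens takes $\binom nD^{1\pm o(1)}$ scalar queries of this kind, while a FlexMDM needs $2D$ calls. The lower bounds are unconditional, allow adaptive queries with exact real answers, and concern inputs drawn from the training distribution.

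## 1 Introduction

MDMs (Sahoo et al., 2024; Shi et al., 2024) predict tokens on a canvas of fixed positions. The FlexMDM of Kim et al. (2025) also inserts tokens, so it can commit to a token before deciding where that token will end up. Kim et al. show that this helps in planning. They also *retrofit* a pretrained 8B MDM into a FlexMDM by a short fine-tuning run, motivated by the unmasking posterior that both models predict.

This leaves open how much of a FlexMDM is already available from an MDM. One can recover it exactly by trying every placement of the current tokens on the canvas. But a retrofit only needs to be approximately right on typical states, and it may search adaptively. This suggests a question: *How many calls to a frozen MDM does one evaluation of a FlexMDM take?*

We show that, in the worst case, the plausible placements must be enumerated.

- **The exact exponent.** For large vocabularies, the logarithmic cost is the entropy of the positions of the clean tokens given the mask pattern, maximized over time. Above this threshold the excess loss can be exponentially small. Below it the excess loss is linear in $n$ (Theorem 1).
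- **Every coordinatewise model pays an exponential cost.** With subexponentially many calls to any such models, a retrofit can do essentially no better than uniform guessing, even on data of small entropy (Theorem 2).
- **Completing one sequence is already hard.** The same entropy governs the cost of finding one valid completion (Theorem 3). When a fixed number of tokens is missing, each costs a factor of about $n$, whichever coordinatewise model is used (Theorem 4).

The difficulty in the lower bounds is that the frozen model is exact. A single real answer can depend on every string in the support. We show that the contribution of the true string to all the answers can be reproduced by slightly changing the weights of the other strings.

**Roadmap.** Section 2 defines the models and the access we allow. Section 3 treats the training loss and Section 4 treats completion. Proofs are in Appendices C–E.

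**Closest work.** S. Kim et al. (2026) identify *positional uncertainty* as an empirical bottleneck of MDMs. Our exponent gives its worst-case price. Chen and Wang (2026) separate masked from uniform and Gaussian diffusion by a polynomial factor, for unconditional sampling with approximate oracles. Our separation concerns conditional prediction, is exponential, and holds for exact oracles. Appendix A gives details and credits the tools we use.

## 2 Preliminaries: FlexMDMs and Frozen Denoisers

Let $p$ be a distribution on strings of length at most $n$ over a vocabulary $\Sigma$ of size $q\ge2$. The schedules $\alpha,\beta$ are $C^1$ and nondecreasing, run from $0$ to $1$, and stay below $1$ for $t<1$. The schedules, $q$ and $\epsilon$ are fixed, and all statements are for sufficiently large $n$.

**The FlexMDM interpolant.** Draw $y\sim p$. At time $t$, each position is independently missing, masked or clean, with respective probabilities
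$$d_t=1-\alpha_t,\qquad m_t=\int_0^t\dot\alpha_s\frac{1-\beta_t}{1-\beta_s}\,ds,\qquad u_t=1-d_t-m_t .$$
Dropping the missing positions gives the state $x_t$. As time passes, each position moves from missing to masked to clean, and $u_t\to1$ as $t\to1$.

**FlexMDM training.** Let $Y_i$ be the token under mask $i$ of $x_t$. Let $\Delta_i$ be the number of tokens missing from gap $i$. With $\phi(a,b)=b-a\log b$, the loss of Kim et al. (2025, Appendix D) is
$$\mathcal L(f,g)=\int_0^1\mathbb E\Bigg[\frac{\dot\beta_t}{1-\beta_t}\sum_{i:\,x_t^i=\mathbf m}-\log f(x_t,t)[i,Y_i]+\frac{\dot\alpha_t}{1-\alpha_t}\sum_{i=0}^{\mathrm{len}(x_t)}\phi\big(\Delta_i,g(x_t,t)[i]\big)\Bigg]dt .$$
At every time, the integrand is minimized by the unmasking posterior $f_p[i]=\mathrm{Law}(Y_i\mid x_t)$ and the insertion expectation $g_p[i]=\mathbb E[\Delta_i\mid x_t]$. Multiplied by the two weights above, these are the rates of a Markov chain with the same marginals as $x_t$ (their Propositions 1 and 2). The **excess loss** is
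$$\mathcal E=\mathcal L(f,g)-\mathcal L(f_p,g_p).$$

**Frozen models.** An **MDM call** submits a partially masked canvas of length $n$. It returns the exact conditional law of every masked position, where strings from $p$ are padded to length $n$. Canvases of probability zero receive a fixed default answer.

Our lower bounds use distributions on $\Sigma^n$. For these, a **product query** submits arbitrary functions $\psi_i:\Sigma\to\mathbb R$ and returns the exact value of
$$\mathbb E_{y\sim p}\prod_{i=1}^n\psi_i(y^i).$$
A **subcube query** is the special case that pins some coordinates to given values.

Any corruption that acts independently on fixed positions has a product likelihood. By Bayes' rule, a call to its denoiser can therefore be answered with $nq$ product queries. This covers autoregressive, masked, uniform and Gaussian models, with any noise level at each position. An MDM call needs only subcube queries.

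**Retrofits.** A **retrofit** is an algorithm that receives $(x,t)$, queries the frozen model, and outputs $f(x,t)$ and $g(x,t)$. It may be adaptive and randomized, and its computation is unlimited. Its loss is averaged over its coins.

## 3 Retrofitting Masked Diffusions: Training

**Challenge.** An MDM must be told where the clean tokens are, whereas $x_t$ records only their order and the masks between them. We first measure the information that is missing.

**The alignment entropy.** The stretch between two consecutive clean positions contains $a$ masks and $b$ missing tokens with probability $u_t\binom{a+b}{a}m_t^ad_t^b$. The state reveals $a$. Given $a$, the law of $b$ is
$$\pi_t(b\mid a)=\binom{a+b}{a}d_t^{\,b}(1-d_t)^{a+1}.$$
There are $u_t$ stretches per position, so we define
$$h_t=-u_t^2\sum_{a,b\ge0}\binom{a+b}{a}m_t^ad_t^b\log\pi_t(b\mid a),\qquad h^\star=\sup_{t<1}h_t ,$$
with $h_t=0$ when $u_t=0$. Thus $h_t=u_tH(b\mid a)$, and $h^\star>0$. Since $b$ is geometric,
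$$h_t\le u_tH(b)=(u_t+d_t)\,H_2\!\left(\frac{d_t}{u_t+d_t}\right)\le\log2,$$
where $H_2$ is binary entropy.

**Theorem 1 (The cost of a retrofit).** *Let $0<\epsilon<h^\star$.*

*(a) For every $q$, some retrofit makes at most $e^{n(h^\star+\epsilon)}$ MDM calls per evaluation and has $\mathcal E\le e^{-\Omega(n)}$ for every $p$.*

*(b) There are $\delta>0$ and $q_0$ such that, for $q\ge q_0$, every retrofit making at most $e^{n(h^\star-\epsilon)}$ MDM calls per evaluation has $\mathcal E\ge\delta n\log q$ for some $p$ on $\Sigma^n$.*

Kim et al. (2025) use $\alpha_t=\beta_t=t$, for which $m_t=-(1-t)\log(1-t)$. Summing the series numerically gives $h^\star\approx0.40$, attained near $t=0.72$, so $e^{h^\star}\approx1.5$. No proof uses this estimate.

The reverse simulation takes one call. For $p$ on $\Sigma^n$ and an input of length $n$, the FlexMDM posterior is the MDM posterior.

**Other frozen models.** Product queries can spread a token softly over many positions, which might seem to remove the problem. The next theorem shows that the cost remains exponential.

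**Theorem 2 (Almost nothing transfers at subexponential cost).** *For every $q\ge2$ and $\epsilon\in(0,1)$ there is $\gamma>0$ with the following property. For every retrofit making at most $e^{\gamma n}$ product queries per evaluation, some $p$ on $\Sigma^n$ satisfies*
$$H(p)\le\epsilon n\log q\qquad\text{and}\qquad \mathcal E\ge(1-\epsilon)\,n\log q .$$

This is essentially the largest possible failure. The FlexMDM of the uniform distribution makes no queries and has excess loss $n\log q-H(p)$ (Appendix D.3).

**Remark.** The lower bounds also cover a wrapper trained on $e^{o(n)}$ samples and evaluations. A sample costs $n$ MDM calls, and training can be rerun inside each evaluation. They do not cover changes to the pretrained weights, so they are consistent with the fine-tuning results of Kim et al. (2025). The hard distributions have a single length, so the difficulty comes entirely from alignment.

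## 4 Retrofitting Masked Diffusions: Inference

The maze task of Kim et al. (2025) asks a model to connect subgoals whose positions are unknown. We study a task of this kind for $p$ on $\Sigma^n$.

**Completion.** To *complete* $x$ is to output a string in the support of $p$ that yields $x$ after deletions and masking. This is weaker than sampling the posterior.

An exact FlexMDM always succeeds. It inserts masks one at a time in gaps where $g_p>0$, and fills them one at a time with tokens for which $f_p>0$. With $D$ missing tokens and no masks, this takes $2D$ calls.

**Theorem 3 (Completion with an MDM).** *Fix $t<1$ and $0<\epsilon<h_t$. With $e^{n(h_t+\epsilon)}$ MDM calls, one can complete $x_t$ with probability $1-o(1)$ for every $p$. If $q$ is a sufficiently large constant, every algorithm making at most $e^{n(h_t-\epsilon)}$ calls has success probability $o(1)$ for some $p$.*

When few tokens are missing, enumeration is nearly optimal for every vocabulary and against all product queries.

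**Theorem 4 (Completion with any coordinatewise model).** *Fix $q\ge2$ and let $1\le D=o(n)$. Form $x$ by deleting $D$ uniformly random positions of $y\sim p$. Let $Q^\star$ be the least number of product queries with which an algorithm completes $x$ with probability at least $1/2$ for every $p$. Then*
$$Q^\star=\binom nD^{1\pm o(1)} .$$
*For fixed $D$, we have $n^D/\mathrm{polylog}(n)\le Q^\star\le O(n^D)$.*

At a constant deletion rate, product queries can beat enumeration by using cancellation.

**Proposition 5 (A smaller exponent for product queries).** *Fix $t<1$ with $u_t>0$, and let $\epsilon>0$. For every $p$, one can complete $x_t$ with probability $1-o(1)$ using*
$$\exp\Big(n\big(h_t-\tfrac35u_t^3d_t^2\log\tfrac32+\epsilon\big)\Big)$$
*product queries. The same bound holds for calls to an exact Gaussian denoiser on one-hot embeddings.*

**Remark.** Although FlexMDM is built from masks, over large vocabularies a Gaussian model is an exponentially cheaper starting point for completion than an MDM. This algorithm uses exact arithmetic, and we make no claim about its numerical stability.

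## 5 Conclusion

An MDM and a FlexMDM for the same data hold the same information, but computing the second from the first takes exponentially many calls in the worst case. For large vocabularies, the exponent is the alignment entropy of the schedules. The cost is exponential for every coordinatewise model.

At constant deletion rates, we leave open the exact exponents for small vocabularies and for product queries. It would also be useful to know which properties of natural text make alignment easier than the worst case.

## Appendix A. Related Works

**Variable-length diffusion.** Havasi et al. (2025) and Ding et al. (2026) train other diffusion models with insertions. Liu et al. (2026) and Bouhedja et al. (2026) adapt the output length of a frozen MDM without training. Our lower bounds limit how far methods that use only the frozen model's predictions can go toward a full FlexMDM.

**Oracle lower bounds.** Subcube queries are the counting queries of Anari et al. (2024). Positive product queries correspond to the weighted counting oracle of Anari et al. (2023). Xun and Price (2026) and Chen and Wang (2026) use random codes as hard distributions, as we do. Their lower bounds choose the oracle's errors to suppress the signal, which is impossible with an exact oracle.

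Botta et al. (2025) prove an exponential lower bound for constrained generation from a next-token oracle. Their constraint is a parity, which is a sum of two product functions and is therefore easy in our model. Montanari and Vu (2025) study denoisers that are hard under conjectured information–computation gaps. Meyer et al. (2025) prove exponential bounds for linear algebra with product queries, assuming that the queries are well conditioned. We need no such assumption.

**Tools.** Orthogonalizing adaptive queries against Gaussian noise is standard; see Simchowitz et al. (2017). Splitting coordinates into classes and counting dimensions is in the spirit of Nisan and Wigderson (1996). The rank bound for perturbed identity matrices is discussed by Alon (2009). Proposition 5 uses a classical border-rank identity together with interpolation, as in Bini (1980).

## Appendix B. Notation

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\nu$ is the uniform distribution on $\Sigma^n$. We drop the subscript $t$ when time is fixed.

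**Statuses and placements.** The *status vector* $\omega$ records which positions of $y$ are clean, masked and missing. Their numbers are $U$, $M$ and $D$. The set of clean positions is $V$, and the *placement* is $(\mathrm{len}(y),V)$.

The clean positions cut $y$ into stretches $0,\dots,U$. Stretch $j$ has $a_j$ masks and $b_j$ missing tokens. The *pattern* $(a_j)$ is visible in $x_t$. Given the pattern, the placement is equivalent to $(b_j)$. Put
$$\iota=-\sum_{j=0}^U\log\pi(b_j\mid a_j).$$
For a fixed pattern, the sum of $e^{-\iota}$ over all $(b_j)$ is $1$. Hence
$$\text{at most $e^K$ placements with a given pattern have $\iota\le K$.}\tag{1}$$

## Appendix C. Alignment Entropy: The Upper Bound for Section 3

**Lemma C.1 (Concentration).** *Fix $\theta,\epsilon>0$. Uniformly over lengths $\ell\le n$ and times with $u,d\ge\theta$,*
$$\Pr(|\iota-\ell h|>\epsilon n)\le e^{-\Omega(n)}.$$

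*Proof.* Extend $\omega$ to an infinite i.i.d. sequence and cut it after each clean position. The pieces are i.i.d., with geometric lengths of mean $1/u$. Since $\pi(b\mid a)\ge\theta^{a+b+1}$, each piece contributes at most $\log(1/\theta)$ times its length to $\iota$. The contributions therefore have uniformly exponential tails. Their mean is $h/u$.

By Bernstein's inequality and a union bound, the following hold except with probability $e^{-\Omega(n)}$:

- For every $r\le n$, the first $r$ contributions sum to $rh/u\pm\epsilon n/3$.
- Each of the first $n+1$ pieces has length at most $\epsilon n/(3\log(1/\theta))$.
- $|U-u\ell|\,h/u\le\epsilon n/3$.

The sum $\iota$ consists of $U$ complete pieces and part of one more. ∎

**Lemma C.2 (A list of placements).** *Fix $\epsilon>0$. There is $\eta=e^{-\Omega(n)}$ and, for all $t<1$, there are lists $\mathcal T_t(x)$ of at most $\mathrm{poly}(n)\,e^{n(h_t+\epsilon/2)}$ placements with the following property. The event $G$ that the true placement lies in $\mathcal T_t(x_t)$ satisfies, for every $p$,*
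$$\mathbb E[M\mathbf 1_{G^c}]\le nm_t\eta,\qquad \Pr(G^c)\le\mathbb E[D\mathbf 1_{G^c}]\le nd_t\eta .$$

*Proof.* Choose $\theta<1/4$ with $H_2(2\theta)\le\epsilon/2$. Call a status vector of length at most $n$ *typical* if

- $U\le2\theta n$, in the case $u<\theta$;
- $D\le2\theta n$, in the case $u\ge\theta>d$;
- $\iota\le n(h+\epsilon/2)$, in the remaining case.

By Hoeffding's inequality and Lemma C.1, typicality fails with probability at most some $\eta=e^{-\Omega(n)}$, uniformly in length and time. For a given pattern, typical vectors have at most $(n+1)e^{n(h+\epsilon/2)}$ placements. In the three cases this follows by counting clean sets, by counting missing sets, and by (1).

Let $\mathcal T_t(x)$ contain the placements of all vectors that have the pattern of $x$ and lie within Hamming distance one of a typical vector. Add the placement with no missing tokens. Changing one status changes the pattern in one of $O(n)$ ways and changes $V$ by at most one element. So the size bound grows only by a polynomial factor.

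If $G$ fails, resampling any one status gives an atypical vector. Therefore $\Pr(G^c\mid y,\omega^j)\le\eta$ for every position $j$. Summing over $j$ gives the bounds on the two expectations. Finally, $G^c$ implies $D\ge1$. ∎

**Proof of Theorem 1(a).** The chain rule gives the probability of any partial canvas in $n$ MDM calls. Having length exactly $\ell$ is the difference of the events "position $\ell+1$ is padding" and "position $\ell$ is padding", with the obvious conventions at $\ell=0,n$. So for each listed placement, $\mathrm{poly}(n)$ calls give the probability that $y$ has that length and carries the clean tokens of $x$ at $V$. They also give this probability with any one further token specified.

Sum these probabilities over the compatible status vectors, whose weights are known. This gives
$$\tilde f[i]=\mathrm{Law}(Y_i\mid x_t=x,G),\qquad \tilde g[i]=\mathbb E[\Delta_i\mid x_t=x,G].$$
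If the conditioning event has probability zero, use the uniform law and $0$. The retrofit outputs
$$f=(1-\eta)\tilde f+\eta/q,\qquad g=\tilde g+\eta d_t .$$

On $G$, the pair $(\tilde f,\tilde g)$ minimizes the conditional loss, so it does at least as well as $(f_p,g_p)$. Smoothing adds at most $2\eta$ per mask and $\eta d_t$ per gap.

On $G^c$, each mask contributes at most $\log(q/\eta)$ to the excess. The gaps together contribute at most $2n+1+D\log(n/(\eta d_t))$.

By Lemma C.2, the two unweighted excess terms at time $t$ are at most
$$nm_t\eta\Big(2+\log\frac q\eta\Big)\qquad\text{and}\qquad d_t\eta\Big(O(n^2)+n\log\frac{n}{\eta d_t}\Big).$$
Now use
$$\int_0^1\frac{\dot\beta_t\,m_t}{1-\beta_t}\,dt=\int_0^1\dot\alpha_t\,dt=\int_0^1\dot\alpha_t\log\frac1{d_t}\,dt=1$$
to obtain $\mathcal E\le e^{-\Omega(n)}$. ∎

## Appendix D. Hidden Codewords: The Lower Bounds for Section 3

### D.1 Proof preliminaries

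**The hard distribution.** For $N\le q^n$, draw independent codewords $c_1,\dots,c_N\sim\nu$ and standard Gaussians $\xi_1,\dots,\xi_N$. Set $w_j=1+n^{-4}\xi_j$. Let $p$ select $c_j$ with probability proportional to $w_j$. If some $|\xi_j|>n$, use equal weights instead. We call $p$ a *random code of size $N$*. It always satisfies $H(p)\le\log N$.

**Definition D.1 (Hiding).** Identify a query with its function on $\Sigma^n$, and let $0<\rho\le1$. A string $y$ is *$\rho$-hidden* from a list of queries $\Psi$ if
$$\mathbb E_{z\sim\nu}\min\{F(z)^2,1\}\ge\rho\qquad\text{for all }F\in\mathrm{span}\,\Psi\text{ with }F(y)=1 .$$
Consider an observation $x$ obtained from $y$ through an independent status vector. It is *$(Q,\rho,\eta)$-hiding* for a class of queries if the following holds for every choice of lists $\Psi(x)$ of at most $Q$ queries: when $y\sim\nu$, the string $y$ is $\rho$-hidden from $\Psi(x)$ with probability at least $1-\eta$.

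By averaging, the property extends to randomized choices of $\Psi(x)$. It therefore survives any further random corruption of $x$. In particular, it passes from $x_t$ to $x_s$ for $s\le t$, because $x_s$ can be generated by independently masking and deleting symbols of $x_t$.

### D.2 Proofs of Theorems 1(b) and 2

The first lemma turns hiding into a lower bound. The other two establish hiding for the two classes of queries.

**Lemma D.1 (Hiding implies failure).** *Suppose $x$ is $(Q,\rho,\eta)$-hiding for subcube queries or for product queries. Let $p$ be a random code of size $N\le q^n$, where*
$$\rho N\ge Qn^{16}.\tag{2}$$
*For algorithms making at most $Q-1$ such queries, the following hold on average over $p$.*

*(i) The probability of completing $x$ is at most*
$$2\eta+O(n^{-3})+\mathbb E\min\Big\{1,N\tbinom nDq^{-U}\Big\}.$$

*(ii) If $x=x_t$ for a fixed $t<1$ and $\eta=O(n^{-3})$, every retrofit has*
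$$\mathbb E\,\mathcal E\ge n\big(u_t\log q-H_2(d_t)\big)-\log N-o(1).$$

**Lemma D.2 (Subcube queries).** *Let $0<\epsilon<h_t$. There is $\delta\in(0,u_t/4)$ such that, if $q^\delta\ge64$, then $x_t$ is $(Q,\rho,e^{-\Omega(n)})$-hiding for subcube queries, where*
$$Q=\lfloor e^{n(h_t-\epsilon)}\rfloor,\qquad \rho=\tfrac12\,18^{-n}q^{-(u_t-3\delta)n}.$$

**Lemma D.3 (Product queries).** *Let $I_1,\dots,I_k$ be the residue classes modulo $k$ in $[n]$. For independent uniform $D$-subsets $S,S'\subseteq[n]$, put*
$$W_i=|S\cap[i]|-|S'\cap[i]|,\qquad \chi_r=\mathbb E\,q^{\#\{i\in I_r:\,W_i=0\}} .$$
*For all $Q\ge1$ and $0<\eta\le1$, deleting $D$ uniformly random positions is $(Q,\rho,\eta)$-hiding for product queries, where*
$$\rho=\prod_{r=1}^k\frac{\eta^2}{16k^2Q\chi_r}.$$

We first deduce the theorems, and then prove the lemmas in Sections D.3–D.5.

**Proof of Theorem 1(b).** Choose $t$ with $h_t\ge h^\star-\epsilon/2$, and apply Lemma D.2 with $\epsilon/4$. Take $q_0=64^{1/\delta}$. The retrofit's calls can be answered with fewer than $Q$ subcube queries.

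Let $N=\lfloor q^{(u_t-2\delta)n}\rfloor$. Then $\rho N\ge\frac14(64/18)^n$ and $Q\le2^n$, so (2) holds. Lemma D.1(ii) gives
$$\mathbb E\,\mathcal E\ge2\delta n\log q-n\log2-o(1)\ge\delta n\log q .$$
Some realization of $p$ attains this bound. ∎

**Proof of Theorem 2.** Choose $t<1$ with
$$u_t\log q-H_2(d_t)\ge(1-\epsilon/3)\log q .$$
Let $\kappa_k$ be the largest atom of $\mathrm{Bin}(k,d_t)$. Since $\kappa_k\to0$, we can fix $k$ with $q\kappa_k\le(\epsilon/9)\log q$.

The state $x_t$ arises by deleting $D\sim\mathrm{Bin}(n,d_t)$ positions and then masking. The values of $D$ that have probability below $n^{-4}$ have total probability $O(n^{-3})$.

Fix any other value of $D$. In $\chi_r$, we may replace $S,S'$ by independent Bernoulli$(d_t)$ subsets at the cost of a factor $n^8$. After this replacement, given the past, $W$ vanishes at the next point of $I_r$ with probability at most $\kappa_k$. Hence
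$$\chi_r\le n^8q\,(1+q\kappa_k)^{n/k}.$$
Apply Lemma D.3 with $\eta=n^{-3}$. It shows that $x_t$ is $(Q,\rho,O(n^{-3}))$-hiding with
$$\rho= Q^{-k}q^{-\epsilon n/9}n^{-O(k)} .$$
Take
$$\gamma=\frac{\epsilon\log q}{10(k+1)},\qquad Q=\lfloor e^{\gamma n}\rfloor+1,\qquad N=\lfloor q^{\epsilon n/3}\rfloor .$$
Since $\frac13>\frac19+\frac1{10}$, condition (2) holds. Lemma D.1(ii) gives $\mathbb E\,\mathcal E\ge(1-2\epsilon/3)n\log q-o(1)$, while $H(p)\le(\epsilon/3)n\log q$. ∎

### D.3 Proof of Lemma D.1

**Two experiments.** Some $|\xi_j|$ exceeds $n$ with probability at most $2q^ne^{-n^2/2}$. Otherwise, the index of the sampled codeword is within total variation $O(n^{-3})$ of uniform. By symmetry, at this cost we may take $y=c_N$, with weights that are exactly Gaussian.

Give the algorithm unnormalized answers, and let it spend one query on the constant function to normalize them. It now makes at most $Q$ queries. We compare two ways of answering a query $\psi$:
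$$\text{real: }\sum_{j\le N}w_j\psi(c_j),\qquad\qquad\text{null: }\sum_{j<N}w_j\psi(c_j).$$
On answers it was not designed for, extend the algorithm arbitrarily within its budget. In the null experiment, its queries and output are independent of $(y,\omega)$ given $x$.

**The other codewords.** We use Warren's theorem (1968), in the form given by Goldberg and Jerrum (1995): $r$ real polynomials of degree at most $\Delta$ in $v\le r$ variables take at most $(8e\Delta r/v)^v$ sign patterns in $\{-,0,+\}^r$.

Let $F$ be a sum of $Q$ product functions. The $q^n$ values $F(z)^2-1$ are polynomials of degree at most $2n$ in the $Qnq$ parameters of $F$. By (2), $Qnq\le q^n$. So there are at most $e^{Qn^3}$ sets of the form $\{F^2>1\}$. By rescaling $F$, these include all sets $\{F^2>s\}$ with $s>0$.

A fixed set $B$ with $\nu(B)\ge\rho/2$ contains at least $(N-1)\nu(B)/2$ of the points $c_1,\dots,c_{N-1}$, except with probability $e^{-(N-1)\rho/16}$. By (2) and a union bound, this holds for all the sets above at once, except with probability $e^{-n}$. Assume that it does.

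Write $\mathbf v(F)=(F(c_j))_{j<N}$. If $y$ is $\rho$-hidden from $\Psi$, and $F\in\mathrm{span}\,\Psi$ has $F(y)=1$, then
$$\|\mathbf v(F)\|^2\ge\int_0^1\#\{j<N:F(c_j)^2>s\}\,ds\ge\frac{N-1}2\Big(\rho-\frac\rho2\Big)\ge n^{14}.$$
By homogeneity,
$$|F(y)|\le n^{-7}\|\mathbf v(F)\|\qquad\text{for all }F\in\mathrm{span}\,\Psi.\tag{3}$$

**Comparing transcripts.** Fix everything except $\xi_1,\dots,\xi_{N-1}$. Stop the algorithm just before the first query that would make $y$ no longer $\rho$-hidden from the queries so far.

Apply Gram–Schmidt to the vectors $\mathbf v(\psi)$ as the queries arrive, performing the same operations on the functions. If a residual function $F$ has $\mathbf v(F)=0$, then $F(y)=0$ by (3). In that case the new answer is the same function of the earlier answers in both experiments.

The other queries give functions $F_1,F_2,\dots$ with orthonormal vectors $\mathbf v(F_i)$. Given the past, the answer to $F_i$ is Gaussian with variance $n^{-8}$ in both experiments. The two means differ by $w_NF_i(y)$.

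Applying (3) to $\sum_iF_i(y)F_i$ gives $\sum_iF_i(y)^2\le n^{-14}$ on every run. By the chain rule, the stopped transcripts have KL divergence at most $w_N^2n^{-6}/2$. By Pinsker's inequality and averaging, they are within total variation $O(n^{-3})$.

The null experiment is stopped with probability at most $\eta$. Therefore
$$\text{the real and null laws of }(y,\omega,\text{output})\text{ are within total variation }\eta+O(n^{-3}).\tag{4}$$

**Completion.** Given $x$, each codeword other than the sampled one completes it with probability at most $\binom nDq^{-U}$. If none does, the algorithm must output $y$.

By (2), $\rho>q^{-n}$, so no string is $\rho$-hidden from its own indicator function. Apply Definition D.1 to the indicator of the null output. This shows that the null output equals $y$ with probability at most $\eta$. Together with (4), this proves (i).

**The loss of the retrofit.** Write $\mathcal L^t_p$ for the loss restricted to $[0,t]$. Both loss weights are bounded on this interval. Replace the retrofit's outputs by
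$$(1-n^{-2})f+n^{-2}/q\qquad\text{and}\qquad\min\{g,n\}+n^{-2}.$$
This raises $\mathcal L^t_p$ by at most $O(1/n)$. It also bounds the quantity inside the expectation by $O(n^2)$ in absolute value.

For each $s\le t$, the state $x_s$ is hiding. By (4), passing to the null experiment changes the expected integrand by $O(1/n)$. There $y\sim\nu$, and the output is independent of $(y,\omega)$ given $x_s$. So it cannot beat the minimizers
$$f_\nu[i,v]=\frac1q,\qquad g_\nu[i]=\frac{n-\mathrm{len}(x)}{\mathrm{len}(x)+1}.$$
Their loss depends only on $\omega$, so it is the same under every distribution on $\Sigma^n$. The excess loss after time $t$ is nonnegative. Thus
$$\mathbb E\,\mathcal E\ge\mathbb E\big[\mathcal L_p^t(f_\nu,g_\nu)-\mathcal L_p^t(f_p,g_p)\big]-o(1).\tag{5}$$

**The loss of the true model.** Let $Z_p(x)$ be the expected number of embeddings of $x$ in $y\sim p$, where a mask matches any token. Each entry of $f_p$ or $g_p$ equals $Z_p(x')/Z_p(x)$, where $x'$ results from the corresponding unmasking or insertion (Kim et al., 2025, Appendix E). For insertion, the reason is that an embedding extends in exactly $\Delta_i$ ways.

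Put $\Lambda=Z_p/Z_\nu$. The ratio of the two models' rates for $x\to x'$ is then $\Lambda(x')/\Lambda(x)$. Also $\sum_ig_p[i]=\sum_ig_\nu[i]=D$. Let $R_s$ denote the true rates. The difference of the two integrands at time $s$ is
$$\mathbb E\sum_{x'\ne x_s}R_s(x_s,x')\log\frac{\Lambda(x')}{\Lambda(x_s)}=\frac d{ds}\,\mathbb E\log\Lambda(x_s),$$
by the forward equation. Since $\Lambda=1$ on the empty string,
$$\mathcal L_p^t(f_\nu,g_\nu)-\mathcal L_p^t(f_p,g_p)=\mathbb E\log\Lambda(x_t).\tag{6}$$

Finally, $Z_p(x_t)\ge p(y)$ and $Z_\nu(x_t)=\binom nDq^{-U}$. Since $\mathbb E\log\binom nD\le nH_2(d_t)$, the right side of (6) is at least
$$nu_t\log q-nH_2(d_t)-H(p).$$
With (5), this proves (ii). ∎

Letting $t\to1$ in (6) shows that $(f_\nu,g_\nu)$ has excess loss $n\log q-H(p)$, as stated after Theorem 2.

### D.4 Proof of Lemma D.2

Choose $\delta<\min\{u/4,1/16\}$ with $H_2(8\delta)\le\epsilon/4$, and put $R=\lceil(u-3\delta)n\rceil$. Say that a subcube query *approaches* $y$ if it pins at least $R$ coordinates and disagrees with $y$ on at most $\delta n$ of them.

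**Approaching $y$ requires guessing the placement.** Under $y\sim\nu$, the token values carry no information about $\omega$. Therefore
$$\Pr(V\mid x_t)=\frac{\prod_j\binom{a_j+b_j}{a_j}}{\binom nD}=\frac{e^{-\iota}}{(1-d)\binom nDd^D(1-d)^{n-D}} .$$
The last denominator is $1-d$ times the probability of the observed $D$. So it is below $e^{-\epsilon n/4}$ with probability $e^{-\Omega(n)}$. Together with Lemma C.1 and Hoeffding's inequality, this shows that
$$U\le(u+\delta)n\qquad\text{and}\qquad\Pr(V\mid x_t)\le e^{-n(h-\epsilon/2)}\tag{7}$$
hold except with probability $e^{-\Omega(n)}$.

Fix $x_t$ and a query with at least $R$ pins. Let $P$ be its first $R$ pinned coordinates. Given $\omega$, the tokens outside $V$ are independent and uniform. So the query agrees with more than $\delta n$ of them with probability at most $2^nq^{-\delta n}\le32^{-n}$.

Suppose this does not happen, (7) holds, and the query approaches $y$. Then
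$$|P\setminus V|\le2\delta n,\qquad |V\setminus P|=U-R+|P\setminus V|\le6\delta n .$$
At most $e^{nH_2(8\delta)}\le e^{\epsilon n/4}$ sets $V$ are this close to $P$. Hence the probability that (7) holds and some query approaches $y$ is at most
$$Q\big(32^{-n}+e^{-n(h-3\epsilon/4)}\big)=e^{-\Omega(n)} .$$

**If no query approaches $y$, then $y$ is hidden.** Call $z\in\Sigma^n$ *generic* if it agrees with each query on at most $\delta n$ pins. A uniform $z$ is generic with probability at least $1-Q\,32^{-n}\ge1/2$. For $A\subseteq[n]$, let $z_A$ equal $y$ on $A$ and $z$ elsewhere.

Fix a generic $z$. A query with more than $\delta n$ disagreements with $y$ vanishes on every $z_A$. Every other query has fewer than $R$ pins. So for $F\in\mathrm{span}\,\Psi$, the function $A\mapsto F(z_A)$ has degree less than $R$ on the Boolean cube. Möbius inversion gives
$$F(y)=\sum_{|T|<R}\ \sum_{A\subseteq T}(-1)^{|T\setminus A|}F(z_A).$$

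This sum has at most $3^n$ terms. If $F(y)=1$, then some $A$ with $|A|<R$ has $|F(z_A)|\ge3^{-n}$. By pigeonhole, one fixed $A$ has this property for at least a $2^{-n-1}$ fraction of all $z$.

A uniform string agrees with $y$ on $A$ with probability $q^{-|A|}\ge q^{-(u-3\delta)n}$. Consequently
$$\mathbb E_\nu\min\{F^2,1\}\ge9^{-n}\,2^{-n-1}\,q^{-(u-3\delta)n}=\rho .\qquad∎$$

### D.5 Proof of Lemma D.3

**One class.** Let $\mathcal W$ be a space of functions of dimension at most $Q$ on a finite set with the uniform measure. Call a point $a$ *$\sigma$-exposed* if some $F_a\in\mathcal W$ satisfies
$$F_a(a)=1,\qquad \mathbb E\min\{F_a^2,1\}<\sigma .$$
We claim that the exposed points have measure at most $16Q\sigma$.

Suppose not, and draw $4Q$ independent uniform exposed points $a_1,\dots,a_{4Q}$. Then
$$\mathbb E\sum_{i\ne j}\min\{F_{a_i}(a_j)^2,1\}<\frac{(4Q)^2\sigma}{16Q\sigma}=Q .$$
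Fix an outcome for which the sum is below $Q$. The matrix $(F_{a_i}(a_j))$ has rank at most $Q$, and fewer than $Q$ of its off-diagonal entries have absolute value at least $1$.

Discard an index from each such entry, and keep a principal submatrix $B$ of size $3Q$. Its diagonal entries are $1$, and the squares of its other entries sum to less than $Q$. Thus
$$\mathrm{rank}\,B\ge\frac{(\mathrm{tr}\,B)^2}{\|B\|_F^2}>\frac{9Q^2}{4Q}>Q,$$
a contradiction. This proves the claim.

If $a$ is not exposed, the inequality $\min\{\lambda^2F^2,1\}\ge\min\{\lambda^2,1\}\min\{F^2,1\}$ gives
$$\mathbb E\min\{F^2,1\}\ge\sigma\min\{F(a)^2,1\}\qquad\text{for all }F\in\mathcal W.\tag{8}$$

**All classes.** Each query in $\Psi(x)$ factors over $I_1,\dots,I_k$. Let $\mathcal W_r$ be the span of the factors on $I_r$, and put
$$\sigma_r=\frac{\eta^2}{16k^2Q\chi_r}.$$
If $F\in\mathrm{span}\,\Psi(x)$, then fixing the coordinates outside $I_r$ leaves a function in $\mathcal W_r$.

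Suppose that, for every $r$, the restriction $y^{I_r}$ is not $\sigma_r$-exposed for $\mathcal W_r$. Resample the classes of $y$ one at a time, applying (8) each time. This shows that $y$ is $\prod_r\sigma_r$-hidden. It remains to show that each $y^{I_r}$ is exposed with probability at most $\eta/k$.

**The probability of exposure.** Let $y,y'$ be conditionally independent draws from the posterior given $x$, under the prior $\nu$. The posterior density of $y^{I_r}$ with respect to the uniform measure has mean square $q^{|I_r|}\Pr(y^{I_r}=y'^{I_r})$. By Cauchy–Schwarz and the claim,
$$\Pr(y^{I_r}\text{ is exposed})\le\Big(16Q\sigma_r\cdot q^{|I_r|}\Pr\big(y^{I_r}=y'^{I_r}\big)\Big)^{1/2}.\tag{9}$$

The strings $y,y'$ are obtained from a uniform $x$ by inserting fresh uniform tokens at $S$ and $S'$. Fix $S,S'$ and reveal both strings from left to right.

If $W_i>0$, then $y'^i$ is either a fresh token or a token of $x$ that neither $y^{[i]}$ nor $y'^{[i-1]}$ has used. It therefore equals $y^i$ with conditional probability $1/q$. The case $W_i<0$ is symmetric. Hence
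$$q^{|I_r|}\Pr(y^{I_r}=y'^{I_r})\le\chi_r ,$$
and (9) is at most $\eta/k$. ∎

## Appendix E. Details for Section 4

### E.1 Proof of Theorem 3

For the upper bound, search the list of Lemma C.2 for a placement of positive probability. Then fill the remaining positions using the MDM. This succeeds whenever $G$ holds.

For the lower bound, apply Lemma D.2 with $\epsilon/2$ and take $N=\lfloor q^{(u-2\delta)n}\rfloor$. As in the proof of Theorem 1(b), the calls need fewer than $Q$ subcube queries, and (2) holds. Moreover,
$$\mathbb E\min\Big\{1,N\tbinom nDq^{-U}\Big\}\le\Pr\big(U<(u-\delta)n\big)+32^{-n}=o(1).$$
Lemma D.1(i) finishes the proof. ∎

### E.2 Proof of Theorem 4

Trying every placement and then filling the missing tokens takes at most $\binom nD+qD$ subcube queries. For the lower bound, we first show that for $2\le k\le n$,
$$\chi_r\le q^{|I_r|}\,(30k)^{3D}\Big/\binom nD .\tag{10}$$

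Fix $S=\{s_1<\dots<s_D\}$. We count the sets $S'=\{s'_1<\dots<s'_D\}$ for which $W$ is nonzero at exactly $\tau$ points of $I_r$.

The function $W$ is nonzero on each integer interval $[\min(s_j,s_j'),\max(s_j,s_j'))$. The union of these intervals has at most $D$ components and contains at most $\tau$ points of $I_r$. Its size is therefore at most $k\tau+(k-1)D$.

Add the right endpoints. This gives a set $J\supseteq S\cup S'$ of size at most $L=k(\tau+D)$, every component of which meets $S$. Such a set is specified by disjoint extensions to the left and right of the points of $S$. These are $2D$ nonnegative integers with sum at most $L-D$. So the number of sets $S'$ is at most
$$\binom{L+D}{2D}\binom LD\le\big(ek(1+\tau/D)\big)^{3D}\le(6ek)^{3D}e^{\tau/2}.$$
Multiply by $q^{-\tau}\le2^{-\tau}$ and sum over $\tau$. The total is at most $6(6ek)^{3D}\le(30k)^{3D}$, which proves (10).

Now apply Lemma D.3 with $\eta=1/10$ and $Q=Q^\star+1$. Take
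$$N=\Big\lfloor q^{n-D}\Big/\Big(10\tbinom nD\Big)\Big\rfloor ,$$
which tends to infinity because $D=o(n)$. If (2) held, Lemma D.1(i) would bound the success probability by $3/10+o(1)$. So (2) fails. By (10), this implies
$$Q^{k+1}>\frac{\binom nD^{k-1}}{20\,n^{16}q^D\,(1600k^2)^k\,(30k)^{3Dk}} .$$
Hence, for a constant $C$ depending only on $q$,
$$Q^\star+1\ge\binom nD^{1-2/k}\,n^{-16/k}\,(Ck)^{-5D}.$$

If $D\le\sqrt n$, take $k=\lceil\log n\rceil$. The bound becomes $\binom nD(\log n)^{-O(D)}$. If $D>\sqrt n$, take $k=\lceil\log(n/D)\rceil$. Since $\binom nD\ge(n/D)^D$, both choices give $\binom nD^{1-o(1)}$. ∎

### E.3 Proof of Proposition 5

**Grouping placements.** Cut $[n]$ into blocks of five positions, ignoring any remainder. Call a block *free* if its two end positions are clean and its middle consists of one clean and two missing positions. Each block is independently free with probability $3u^3d^2$. The pattern and placement determine which blocks are free.

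Put $K_0=(\frac35u^3d^2-\epsilon/3)n$. List the placements of length $n$ that are compatible with $x_t$, have $\iota\le n(h+\epsilon/3)$, and have at least $K_0$ free blocks. By (1), there are at most $e^{n(h+\epsilon/3)}$ of them. By Lemma C.1 and Hoeffding's inequality, they include the true placement with probability $1-o(1)$.

Moving the middle clean token of a free block among its three slots changes neither the pattern, nor $\iota$, nor the set of free blocks. So the list splits into groups, and a group with $K$ free blocks contains $3^K$ placements.

**Evaluating a group.** Let $B$ range over the middles of the free blocks, and let $v_B$ be the token placed in $B$. Let $\psi$ be the indicator that all the other clean tokens match. The sum of the probabilities of the group's canvases is
$$\mathbb E_p\Big[\psi(y)\prod_B\sum_{i\in B}\mathbf 1\{y^i=v_B\}\Big].$$
This is the coefficient of $\lambda^K$ in
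$$\mathbb E_p\Big[\psi(y)\prod_B\Big(\prod_{i\in B}\big(1+\lambda\mathbf 1\{y^i=v_B\}\big)-1\Big)\Big].$$
The polynomial has degree at most $3K\le n$, and each of its values costs $2^K$ product queries. By interpolation, evaluating all the groups costs at most
$$(n+1)\,(2/3)^{K_0}\,e^{n(h+\epsilon/3)}$$
queries.

Choose a group with positive value. Fix the tokens of the output one at a time, including their indicators in $\psi$ and keeping the value positive. This takes at most $nq$ further evaluations of that group and produces a completion. The total is within the stated bound.

**Gaussian denoisers.** For one-hot embeddings with noise variance $\sigma^2$, the likelihood of an observation $o$ is proportional to $\prod_i\exp(o^i[y^i]/\sigma^2)$. So one call gives the marginals of $p$ tilted by any positive product function. For positive factors,
$$\frac{\mathbb E_p\prod_{j\le i}\psi_j(y^j)}{\mathbb E_p\prod_{j<i}\psi_j(y^j)}$$
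is the expectation of $\psi_i(y^i)$ under such a tilt. Thus $n$ calls answer a positive product query.

For general factors, add a large constant to every factor. The answer is a polynomial of degree at most $n$ in that constant, so interpolation recovers the original query with $n(n+1)$ calls. This polynomial factor is absorbed in the stated bound. ∎
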